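\documentclass[11pt]{article}
\usepackage{amsmath,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\numberwithin{equation}{section}

\begin{document}

\title{Convergence Speed of Averaging by Load Balancing:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Olshevsky and Tsitsiklis that their load balancing algorithm solves the averaging problem in polynomial time on a time-varying network. The proof rests on the observation that one step of the algorithm is a permutation of $2n$ numbers, followed by averaging in pairs. It uses nothing beyond the Cauchy--Schwarz inequality, and it lowers the dependence on the number $n$ of nodes from cubic to quadratic. We then use the same observation to determine the worst-case convergence time exactly.
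\end{abstract}

\section{Introduction}

In the distributed \emph{averaging} problem, each of $n$ agents holds a real number, and all of them are to approach the mean of these numbers by exchanging messages with their neighbors. The links between the agents may appear and disappear, in a manner that the agents can neither predict nor control.

This problem, and the related consensus problem, have been studied in distributed optimization \cite{TBA86}, in the balancing of processor loads \cite{C89}, and in the coordination of mobile agents \cite{JLM03}. Olshevsky and Tsitsiklis \cite{OT} analyzed an algorithm in which every agent offers part of its value to its lowest neighbor. Their main theorem on time-varying networks states that if the links present during each block of $B$ steps form a connected graph, then the variance of the values falls to a fraction $\epsilon$ of its initial size within $O(Bn^3\log(1/\epsilon))$ steps. Nedi\'c, Olshevsky, Ozdaglar, and Tsitsiklis \cite{NOOT} later obtained $O(Bn^2\log(1/\epsilon))$ for a variant with smaller offers, as a consequence of a general result on doubly stochastic matrices.

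The principal obstacle in the analysis is that an agent may give and receive in the same step, so that the transfers interfere with one another. In \cite{OT} this is handled by serializing the transfers, and in \cite{NOOT} by estimates on the update matrices. Our aim is to show that neither is needed. If every agent keeps two copies of its value, then a transfer is just an exchange of copies, and distinct transfers involve distinct copies. The decrease of the variance can then be read off exactly, in one line.

The paper is organized as follows. Section \ref{s:alg} recalls the algorithm and the theorem. Section \ref{s:main} contains the entire proof, which gives the quadratic bound for the unmodified algorithm. Section \ref{s:exact} is a supplement, not needed for that proof; it shows that the line graph is the worst case, and gives a formula for the convergence time. In Section \ref{s:comp}, we compare the proof with earlier ones and identify the ideas taken from them. We close with a few remarks in Section \ref{s:end}. The results of \cite{OT} on fixed graphs are independent of this theorem, and we do not revisit them.

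\section{The load balancing algorithm}\label{s:alg}

There are $n\geq 2$ nodes, and node $i$ holds a real value $x_i(t)$ at time $t=0,1,\ldots$. The neighbors of a node at time $t$ are given by an undirected graph $G(t)$ on $\{1,\ldots,n\}$. We fix a positive integer $B$.

\begin{assumption}\label{as}
For every integer $m\geq 0$, the union of the graphs $G(mB),\ldots,G((m+1)B-1)$ is connected.
\end{assumption}

The following is Algorithm 8.2 of \cite{OT}. Ties may be broken in any way.

\begin{algorithm}\label{al}
At time $t$, the nodes act simultaneously, in three stages.
\begin{enumerate}
\item Each node $j$ that has a neighbor of smaller value selects a neighbor $i$ of least value, and offers it the amount $(x_j(t)-x_i(t))/2$.
\item Each node that has been made at least one offer accepts a single, largest one.
\item Each accepted amount is moved from its sender to its recipient. The resulting values are the $x_i(t+1)$.
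\end{enumerate}
\end{algorithm}

The mean $\overline{x}$ of the values never changes. Progress is measured by
\[
V(t)=\sum_{i=1}^n \big(x_i(t)-\overline{x}\big)^2 .
\]
For $0<\epsilon<1$, the \emph{convergence time} $T_n(B,\epsilon)$ is the least $\tau$ such that $V(t)\leq\epsilon V(0)$ for all $t\geq\tau$, all initial values, and all graph sequences satisfying Assumption \ref{as}. Theorem 8.4 of \cite{OT} asserts that, for some absolute constant $c$,
\begin{equation}\label{eq:OT}
T_n(B,\epsilon)\leq cBn^3\log_2\frac1\epsilon .
\end{equation}
Some rounding is implicit in this statement. Since the first $B-1$ graphs may have no edges, we always have $T_n(B,\epsilon)\geq B$. Thus Eq.~\eqref{eq:OT} can only be meant for those $\epsilon$ that make its right-hand side at least $B$.

\section{Convergence time}\label{s:main}

\begin{theorem}\label{th:main}
Under Assumption \ref{as}, $V(t)$ is nonincreasing, and
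\begin{equation}\label{eq:contr}
V((m+1)B)\leq\Big(1-\frac1{n^2}\Big)V(mB),\qquad m=0,1,\ldots.
\end{equation}
Consequently, $T_n(B,\epsilon)\leq B\lceil n^2\ln(1/\epsilon)\rceil$ for every $\epsilon\in(0,1)$.
\end{theorem}

\begin{proof}
Adding a constant to all values does not affect the offers, so we take $\overline{x}=0$. It is enough to prove Eq.~\eqref{eq:contr} for $m=0$ and $V(0)>0$.

\smallskip
\noindent\emph{(i) A transfer is a swap.}
At each time $t$, give every node two cards showing its current value, a \emph{left} card and a \emph{right} card. For every accepted offer, swap the sender's left card with the recipient's right card. A node makes at most one offer and accepts at most one, so no card moves twice. A swap between a sender $j$ and a recipient $i$ raises the average of $i$'s cards, and lowers that of $j$'s cards, by $(x_j(t)-x_i(t))/2$, which is the amount offered. Hence, if $a_i(t)$ and $b_i(t)$ are the left and right cards of node $i$ after the swaps, then
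\[
x_i(t+1)=\frac{a_i(t)+b_i(t)}2,\qquad a_i(t)\leq x_i(t)\leq b_i(t).
\]
Since the $2n$ cards have only been permuted,
\begin{equation}\label{eq:loss}
V(t)-V(t+1)
=\sum_{i=1}^n\bigg[\frac{a_i(t)^2+b_i(t)^2}2-\Big(\frac{a_i(t)+b_i(t)}2\Big)^2\bigg]
=\frac14\sum_{i=1}^n\big(b_i(t)-a_i(t)\big)^2 .
\end{equation}
In particular, $V(t)$ is nonincreasing.

\smallskip
\noindent\emph{(ii) Every gap between consecutive initial values lies in some $[a_i(t),b_i(t)]$ with $t<B$.}
Let $p<q$ be initial values with no initial value strictly between them. Call a node \emph{high} if its initial value is at least $q$, and \emph{low} otherwise. By Assumption \ref{as}, there is a first time $t<B$ at which some high node has a low neighbor. Until then, cards are swapped only within each group, so at time $t$ the high nodes still have values at least $q$, and the low nodes at most $p$. That high node therefore makes its offer to a low node $i$, and the largest offer to $i$ comes from a high node. Thus $a_i(t)\leq p$ and $b_i(t)\geq q$.

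\smallskip
\noindent\emph{(iii) Conclusion.}
Let $R=\max_i x_i(0)-\min_i x_i(0)$. There are fewer than $n$ gaps, so by (ii), fewer than $n$ of the intervals $[a_i(t),b_i(t)]$, $t<B$, suffice to cover an interval of length $R$. By the Cauchy--Schwarz inequality, their squared lengths add up to at least $R^2/n$. Also, $V(0)\leq nR^2/4$, because the mean minimizes the sum of squared deviations, and all initial values are within $R/2$ of one point. Summing Eq.~\eqref{eq:loss} over $t<B$, we obtain
\[
V(0)-V(B)\geq\frac{R^2}{4n}\geq\frac{V(0)}{n^2}.
\]
This proves Eq.~\eqref{eq:contr}. It follows that $V(t)\leq e^{-m/n^2}V(0)$ for all $t\geq mB$, which gives the bound on $T_n(B,\epsilon)$.
\end{proof}

\noindent{\bf Remark:} Theorem \ref{th:main} yields Eq.~\eqref{eq:OT}, with $c=2$, whenever the right-hand side of that equation is at least $B$. Indeed, if $s=2n^3\log_2(1/\epsilon)\geq1$, then $\lceil n^2\ln(1/\epsilon)\rceil\leq\lceil s/2\rceil\leq s$. It also shows that every $x_i(t)$ tends to $\overline{x}$, which is Theorem 8.3 of \cite{OT}.

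\section{The exact convergence time}\label{s:exact}

Parts (i) and (ii) of the proof contain enough information to identify the worst case. To extract it, we follow the sum of the $k$ largest values, as Lov\'asz and Simonovits \cite{LS90} did for Markov chains. (The monotonicity of such sums has also been used for load balancing on dynamic graphs in \cite{BEF}.)

\begin{theorem}\label{th:exact}
Let $n\geq3$. Under Assumption \ref{as}, we have $V((m+1)B)\leq\cos^2(\pi/n)\,V(mB)$ for every $m\geq 0$. Moreover, for every $\epsilon\in(0,1)$,
\[
T_n(B,\epsilon)=B\left\lceil\frac{\ln(1/\epsilon)}{-2\ln\cos(\pi/n)}\right\rceil .
\]
\end{theorem}

\begin{proof}
Let $P$ be the symmetric $n\times n$ matrix defined by
\[
(Pv)_k=\frac{v_{k-1}+v_{k+1}}2,\qquad\text{where } v_0=v_1,\ \ v_{n+1}=v_n .
\]
For $r=0,\ldots,n-1$, the vector with entries $\cos\big((k-\frac12)r\pi/n\big)$ is an eigenvector of $P$, with eigenvalue $\cos(r\pi/n)$. The case $r=0$ is the constant vector, so $\|Pv\|_2\leq\cos(\pi/n)\|v\|_2$ whenever the entries of $v$ add up to zero.

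As before, take $\overline{x}=0$ and $m=0$. Let $y$ and $z$ be the vectors $x(0)$ and $x(B)$, each sorted in nonincreasing order, and let $S_k(t)$ be the sum of the $k$ largest values at time $t$. We claim that
\begin{equation}\label{eq:top}
S_k(B)\leq S_k(0)-\frac{y_k-y_{k+1}}2,\qquad k=1,\ldots,n-1 .
\end{equation}
The $2k$ largest cards at time $t$ add up to $2S_k(t)$, whereas $2S_k(t+1)$ is the sum of the $2k$ cards held by some $k$ nodes after the swaps. Hence $S_k(t)$ is nonincreasing, which settles the case $y_k=y_{k+1}$. Otherwise, take the time $t$ and the node $i$ found in (ii) for $p=y_{k+1}$ and $q=y_k$. At that time, $2k$ cards are at least $q$, and the rest are at most $p$. After the swaps, node $i$ holds one card of each kind, so no $k$ nodes hold all of the $2k$ largest cards. Therefore $2S_k(t+1)\leq 2S_k(t)-(q-p)$, and Eq.~\eqref{eq:top} follows.

The right-hand side of Eq.~\eqref{eq:top} equals $(Py)_1+\cdots+(Py)_k$. Thus the vector $w=Py-z$ has nonnegative partial sums, and its total sum is zero. Summation by parts gives
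\[
z^Tw=\sum_{k=1}^{n-1}(z_k-z_{k+1})(w_1+\cdots+w_k)\geq0 .
\]
Hence $\|z\|_2^2\leq z^TPy\leq\cos(\pi/n)\|z\|_2\|y\|_2$. This proves $V(B)\leq\cos^2(\pi/n)V(0)$, and with it the upper bound on $T_n(B,\epsilon)$.

For the lower bound, let the last graph of each block be the line graph, with edges $\{k,k+1\}$, and let all other graphs have no edges. If the values decrease strictly along the line, then each node $k<n$ makes an offer to node $k+1$, which accepts it, and the step multiplies the vector of values by $P$. We start from the strictly decreasing eigenvector $x_k(0)=\cos\big((k-\frac12)\pi/n\big)$. Since $\cos(\pi/n)>0$, the values remain strictly decreasing, and
\[
V(t)=\big(\cos(\pi/n)\big)^{2\lfloor t/B\rfloor}\,V(0)
\]
for all $t$. This matches the upper bound.
\end{proof}

For fixed $\epsilon$ and large $n$, the convergence time is thus asymptotic to $\pi^{-2}Bn^2\ln(1/\epsilon)$. The example is of a familiar kind: an eigenvector padded with idle steps is used in Proposition 2 of \cite{NOOT}, and the sorted line is discussed as a hard instance in \cite{GMPS}. We are not aware of an earlier proof that no graph sequence is slower.

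\section{Comparison with earlier proofs}\label{s:comp}

Three lines of work are close to the argument of Section \ref{s:main}.

\begin{itemize}
\item[(a)] The proof in \cite{OT} sorts the nodes at every time, divides the step into $n$ periods, and checks that each transfer still goes from a larger value to a smaller one when its period arrives. It then estimates the effect of a single transfer, across the widest gap. Part (i) replaces the sorting, the periods, and that estimate by the identity \eqref{eq:loss}, and no intermediate states have to be examined. The first-contact argument in part (ii) is due to \cite{OT}.

\item[(b)] The idea of using all of the gaps, and the resulting order $n^2$, are due to \cite{NOOT}. Eq.~\eqref{eq:loss} can be viewed as an instance of Lemma 1 of that paper, which expresses the decrease of $V$ under a doubly stochastic matrix $A$ through the entries of $A^TA$. The proof there goes on to bound the weight of $A^TA$ across a cut (Lemma 2), to apportion the decrease among cuts, times, and pairs of nodes (Lemma 4), and to bound a Rayleigh quotient by the method of \cite{LO81} (Lemma 5). Here the decrease is already a sum of squared lengths, all with the same weight, so a covering suffices. The general result of \cite{NOOT} applies to many other algorithms. However, it assumes positive diagonal entries, and so does not cover Algorithm \ref{al}, in which a node that both gives and receives keeps neither of its cards. It is applied in \cite{NOOT} to offers of one third of the difference.

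\item[(c)] Dinitz, Dolev, and Kumar \cite{DDK} study Algorithm \ref{al} on a fixed graph. They also cover the range of the values by intervals and bound the sum of the squared lengths. Their intervals come from a shortest path, which has to be modified when several offers reach the same node. Lengths of intervals spanned by edges likewise underlie Chazelle's $s$-energy \cite{Ch}. The nearest precedent for the two cards is due to Gilbert, Meir, Paz, and Schwartzman \cite{GMPS}, who build on \cite{DFGN} and split each node into a sending half and a receiving half. Their matched halves are averaged rather than swapped, which results in a different algorithm. Their analysis uses the sum of pairwise distances as a potential, and takes every graph to be connected.
\end{itemize}

\section{Concluding remarks}\label{s:end}

Viewing a transfer as a swap removes the interference between simultaneous transfers. What remains of the convergence proof is a covering of the initial range by fewer than $n$ intervals.

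The variant with offers of one third of the difference can be treated in the same way. Give every node a third card, which never moves. The new value of node $i$ is the mean of its three cards, and its term in Eq.~\eqref{eq:loss} becomes their variance, which is at least $(b_i(t)-a_i(t))^2/6$. Parts (ii) and (iii) then give the factor $1-2/(3n^2)$ per block, and we recover Theorem 2 of \cite{NOOT} as well.

\end{document}
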